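# ITERATED FITTING OF DISCONTINUOUS REGRESSION SURFACES: CURVATURE FLOW AND LEAKING JUMPS

Claude

*Autonomous unpublished manuscript*

Qiu (1998) fits a discontinuous surface by detecting jump points, replacing them in each window by their principal component line, and averaging on one side of that line. We ask what happens when the procedure is applied repeatedly to its own output. We treat noise-free surfaces on the plane with one smooth closed jump curve, an exact jump detector, and any symmetric convex window of scale $h\to0$. Over $t/h^2$ passes, the curve follows an explicit curvature flow and loses one third of a window's area per pass. The surface solves a heat equation on each side, and the curve acts as a membrane whose permeability is proportional to its absolute curvature. These limits hold while the flow has a regular solution: for a positive time with any window, and until the curve vanishes with a smooth window. If the curve is detected only once, it stays in place in the limit and the membrane works in one direction only.

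*Key words and phrases.* Curvature flow, iterated smoothing, jump location curves, principal component line, transmission condition.

**1. Introduction.** A local smoother is often run many times with a small window. Repeated kernel smoothing approaches the heat equation, which removes jumps at once. Repeated median filtering moves the outline of a two-level object by its curvature and keeps the height of the jump.

Qiu (1998) proposed a smoother with three stages. It detects points near the jump location curve (JLC), fits a principal component (PC) line to those in each window, and averages over the part of the window on the same side of the line as the center. His Figure 7 shows that the fitted jump is displaced for a circular JLC but not for a straight one. He attributed this to curvature and raised the possibility of higher-order approximations. We ask what the errors of a straight line add up to when the procedure is repeated.

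For the median filter and the related scheme of Merriman, Bence and Osher (1994), convergence to curvature flow is well understood. See Evans (1993), Barles and Georgelin (1995), Guichard and Morel (1997) and, for anisotropic windows, Ishii, Pires and Souganidis (1999). These proofs use the fact that the scheme preserves the inclusion of regions. PC lines lack this property: crumpling the highest part of an arc, while lowering it slightly, gives that part more weight and raises the line.

The closest work on principal components is Digne, Morel, Mehdi Souzani and Lartigue (2011). They showed that one projection of a surface onto its local PC planes is consistent with mean curvature motion. Buades, Coll and Morel (2006) and Welk and Weickert (2020) give one-step expansions of other edge-preserving filters on smooth images. Such expansions do not establish convergence of the iteration, nor do they describe the height of a jump. We know of no earlier limit theorem for repeated smoothing by PC lines.

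We determine the limits of both the curve and the surface, for an idealized procedure without noise or discretization. For a circular window of radius $h$ and equal weights, the limit after $t/h^2$ passes is

$$V=\frac{\kappa}{6},\qquad u_t=\frac18\Delta u,\qquad \partial_\nu u^+=\partial_\nu u^-=\frac{|\kappa|}{3\sqrt3}\,(u^+-u^-). \tag{1.1}$$

Here $\nu$ is the inward normal of the JLC, $V$ its inward speed and $\kappa$ its curvature. The values $u^+$ and $u^-$ are the limits of the surface from inside and outside. The first equation is the law of the median filter. The last says that the jump leaks wherever the curve bends.

The leak survives as $h\to0$ for a simple reason. The line misses the curve by a distance of order $h^2$, so a fraction of order $h$ of the window lies on the wrong side. This happens in a band of width $h$. Each pass thus transfers an amount of order $h^2$, and there are $t/h^2$ passes. Conditions of this type are familiar from diffusion through thin layers [Lejay (2016)]. Here there is no physical layer, and the permeability comes from the geometry of the fit.

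Section 2 defines the iteration. Sections 3 and 4 treat the curve and the surface. Section 5 considers a curve that is detected only once. Examples are in Section 6, remarks in Section 7 and proofs in the Appendix.

**2. The iterated procedure.** Let $W\subset\mathbb R^2$ be compact and convex, with nonempty interior and $W=-W$. The window at $x$ is $x+hW$. Let $K$ be an even probability density that vanishes outside $W$, is continuous on $W$ and is positive in its interior. Put $K_h(z)=h^{-2}K(z/h)$. Qiu's square window and product Epanechnikov kernel are included.

A pass acts on a closed curve $\Gamma$ and a bounded surface $u$. If $\Gamma\cap(x+hW)$ has positive length, let $\Lambda(x)$ be the PC line of arc length on this set. It passes through the centroid, along the leading eigenvector of the covariance matrix. Let $H(x)$ be the side of $\Lambda(x)$ containing $x$, or either side if $x\in\Lambda(x)$. If the set has length zero, put $H(x)=\mathbb R^2$. The output is

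$$u'(x)=\frac{\int_{H(x)}K_h(y-x)u(y)\,dy}{\int_{H(x)}K_h(y-x)\,dy},\qquad \Gamma'=\{x:x\in\Lambda(x)\}. \tag{2.1}$$

The first formula is the continuous form of Qiu's (4.2). The fit switches sides across $\Gamma'$, and we assume that the detector returns exactly this set for the next pass. This idealizes Qiu's regime in which the detection window is much smaller than the fitting window. Starting from $(\Gamma_0,u_0)$, write $(\Gamma_m,u_m)$ for the result of $m$ passes, and put $t_m=mh^2$.

A simple closed curve has inside $\Omega^+$, outside $\Omega^-$, counterclockwise unit tangent $\tau$ and inward normal $\nu$. Its curvature $\kappa$ is nonnegative when the curve is convex. Let $\rho(\tau)=\max\{a:a\tau\in W\}$, which is a positive Lipschitz function of the direction.

**3. Motion of the jump location curve.** Consider the flow with inward normal speed

$$V=\tfrac16\rho(\tau)^2\kappa. \tag{3.1}$$

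A family of simple closed $C^2$ curves $\Gamma(t)$, $0\le t\le T$, is a *regular solution* if it has a $C^1$ parametrization $X(\xi,t)$, $\xi\in\mathbb R/\mathbb Z$, such that:

1. $X_t\cdot\nu=V$;
2. $X_\xi$ is Lipschitz in $(\xi,t)$ and never zero;
3. $\kappa$ is Lipschitz in $\xi$ and Hölder continuous of order $1/2$ in $t$.

PROPOSITION 3.1. *Every simple closed $C^\infty$ curve starts a regular solution for some $T>0$. If $\partial W$ is $C^\infty$, any $T<3|\Omega^+(0)|/|W|$ is allowed. Every regular solution satisfies $|\Omega^+(t)|=|\Omega^+(0)|-t|W|/3$.*

The proof is in Appendix A. The assertion for smooth windows is a known theorem on curvature flows.

THEOREM 3.1. *Let $\Gamma(t)$ be a regular solution on $[0,T]$, and let $\Gamma_0=\Gamma(0)$. There is a constant $C$ such that, for all small $h$ and all $t_m\le T$, the set $\Gamma_m$ is a simple closed Lipschitz curve within Hausdorff distance $Ch$ of $\Gamma(t_m)$. Its inside has area*

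$$|\Omega^+(0)|-\tfrac13\,m\,|hW|+O(h).$$

The proof is in Appendix B. To leading order, the area lost per pass depends neither on the size or shape of the object nor on the shape of the window.

**4. Limit of the fitted surface.** Fix $\tau$ and $\nu$. The chord of $W$ at height $y$ is $\{s:s\tau+y\nu\in W\}$. Write it as $[c(y)-\ell(y),\,c(y)+\ell(y)]$, so that $\ell(0)=\rho(\tau)$. Define the even function

$$q_\nu(s\tau+y\nu)=\tfrac12\left\{(s-c(y))^2-\tfrac13\ell(y)^2\right\}.$$

It is the residual of $s^2/2$ from its least squares line on the chord. With $[a]_\pm=\max(\pm a,0)$, put

$$D=\frac12\int zz^{\mathsf T}K(z)\,dz,\qquad B^\pm=\frac12\int_WK(z)\,[\kappa q_\nu(z)]_\pm\,dz. \tag{4.1}$$

The limit problem is $u(\cdot,0)=u_0$ and

$$u_t=\operatorname{div}(D\nabla u)\ \text{ off }\Gamma(t),\qquad \nu\cdot D\nabla u^\pm=B^\pm(u^+-u^-)\ \text{ on }\Gamma(t). \tag{4.2}$$

A *weak solution* is a bounded $u$ such that $u$ and $\nabla u$ are square integrable over space and time on each side, and

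$$\int_0^T\!\!\int_{\Omega^\pm(t)}(\nabla u\cdot D\nabla\varphi-u\varphi_t)+\int_0^T\!\!\int_{\Gamma(t)}\{\pm Vu^\pm+B^\pm(u^\pm-u^\mp)\}\varphi=\int_{\Omega^\pm(0)}u_0\,\varphi(\cdot,0) \tag{4.3}$$

for both signs and all smooth $\varphi$ with compact support in $\mathbb R^2\times[0,T)$.

THEOREM 4.1. *Assume the conditions of Theorem 3.1, and let $u_0$ be bounded and measurable with compact support. Then (4.2) has a unique weak solution $u$. As $h\to0$,*

$$u_{\lfloor t/h^2\rfloor}(x)\to u(x,t)$$

*uniformly on compact subsets of $\{(x,t):0<t\le T,\ x\notin\Gamma(t)\}$.*

The proof is in Appendix C. Since $q_\nu$ changes sign on every nondegenerate chord, both $B^+$ and $B^-$ are positive exactly where $\kappa\ne0$. In particular, the indicator of the moving region is not a solution. A two-level image therefore does not stay two-level, although the detector makes no errors.

**5. Repeating only the third stage.** One may try to stop the motion by computing the lines $\Lambda(x)$ once, from $\Gamma_0$, and reusing them in every pass.

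THEOREM 5.1. *Let $\Gamma_0$ be a simple closed $C^3$ curve, and let $u_0$ be as in Theorem 4.1. If the lines are kept fixed, the conclusion of Theorem 4.1 holds for every $T$, with $\Gamma(t)=\Gamma_0$, $V=0$ and*

$$B^\pm=\frac{[\kappa]_\pm}{2}\int_WK(z)\left\{q_\nu(z)+\tfrac16\rho(\tau)^2\right\}dz. \tag{5.1}$$

The proof is also in Appendix C. At each point at most one of $B^+$ and $B^-$ is nonzero. The side toward which the curve bends is influenced by the other side, but exerts no influence in return.

For example, let $\Gamma_0$ be convex and let $u_0$ be the indicator of its inside. Then $B^-=0$, so the limit is zero outside for all time. Inside, it solves a Robin problem with a positive first eigenvalue. The object keeps a sharp outline, but its $L^2$ norm decays exponentially in $t$. Under ordinary kernel smoothing that norm decays only like $t^{-1/2}$.

**6. Examples.**

6.1. *Equal weights.* Let $K=1/|W|$ on $W$. On each chord, the positive and negative parts of $q_\nu$ both have integral $2\ell^3/(9\sqrt3)$. Hence in Theorem 4.1

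$$B^+=B^-=\frac{2|\kappa|}{9\sqrt3\,|W|}\int_0^\infty\ell(y)^3\,dy.$$

Crofton's formula says that the cube of the chord length, integrated over all lines, equals $3|W|^2$ [Santaló (1976)]. Every convex JLC therefore has the same total permeability, $\int_\Gamma B^\pm=|W|/(12\sqrt3)$. In Theorem 5.1 the corresponding value is $\int_\Gamma B^+=|W|/6$.

6.2. *A shrinking circle.* For the unit disc with equal weights, $D=I/8$ and $B^\pm=|\kappa|/(24\sqrt3)$, which gives (1.1). A circular JLC about the origin has radius $R(t)$ with $R^2=R(0)^2-t/3$. Put $U(y,s)=u(Ry,t)$, where $s=-\log R$. Then $U_s=\frac34\Delta U-y\cdot\nabla U$, with a fixed membrane on $|y|=1$.

For the weight $\mu(y)=e^{-2|y|^2/3}$, the weighted mean $\bar U$ is constant and

$$\frac{d}{ds}\int(U-\bar U)^2\mu=-\frac32\int|\nabla U|^2\mu-\frac1{2\sqrt3}\int_{|y|=1}(U^+-U^-)^2\mu .$$

By the Poincaré and trace inequalities on the two sides, the right side is at most $-\alpha\int(U-\bar U)^2\mu$ for some $\alpha>0$. The weighted variance is thus $O(R^\alpha)$. In this sense the object loses all its contrast by the time it disappears.

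6.3. *Qiu's window and kernel.* For $W=[-1,1]^2$ and tangent angle $\theta$, the speed is $V=\kappa/\{6\max(\cos^2\theta,\sin^2\theta)\}$. The product Epanechnikov kernel gives $D=I/10$. At a point with $\kappa>0$ and a horizontal tangent,

$$B^-=\frac{7\kappa}{90\sqrt3}\approx0.045\kappa,\qquad B^+=B^--\frac{\kappa}{30}\approx0.012\kappa .$$

With these weights the flux into the background is nearly four times the flux out of the object.

**7. Concluding remarks.** The error of a first-order approximation to the JLC is small in one pass. Under iteration it acts on the same time scale as the smoothing itself, and it both moves the curve and lowers the jump. Freezing the lines removes the first effect but not the second.

Our results concern the idealization of Section 2. Noise, a pixel lattice, a thick band of detected points and singular points of the JLC are not covered. For the square window, we have not proved that the flow remains regular until the curve vanishes.

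## APPENDIX

**A. Proof of Proposition 3.1.** Write $V=\gamma(\theta)\kappa$, where $\theta$ is the tangent angle and $\gamma=\rho^2/6$. The area has derivative $-\int V\,ds=-\frac16\int_0^{2\pi}\rho^2d\theta=-|W|/3$.

If $\gamma$ is smooth, positive and $\pi$-periodic, a smooth simple closed curve stays smooth and simple until it shrinks to a point. See Gage and Hamilton (1986) and Grayson (1987) for constant $\gamma$, and Oaks (1994) and Chou and Zhu (2001) in general. This settles smooth windows.

For general $W$, approximate $\gamma$ uniformly by smooth $\pi$-periodic functions with a common Lipschitz constant. Consider the corresponding flows $X_t=V\nu$. With $s$ denoting arc length and $Z=\gamma V_s$, we have $\theta_t=V_s$ and

$$V_t=Z_s+V^3/\gamma,\qquad Z_t=\gamma Z_{ss}+\gamma'V_s^2+\gamma(V^3/\gamma)_s+\kappa VZ.$$

These equations do not involve $\gamma''$. The maximum principle bounds first $V$ and then $Z$, on a time interval and by constants independent of the approximation.

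Consequently $\kappa_s$ and $\theta_t$ are bounded. Since $\partial_t\log|X_\xi|=-\kappa V$, the function $X_\xi$ is uniformly Lipschitz. Averaging the first equation over arcs of length $|t-t'|^{1/2}$ shows that $V$, and hence $\kappa$, is Hölder of order $1/2$ in time. The curves remain simple for a uniform time because they are $C^1$ close to the initial one. The Arzelà–Ascoli theorem gives a regular solution. □

**B. Proof of Theorem 3.1.** Constants depend only on $W$ and the regular solution. Fix $R$ large in terms of $W$.

LEMMA B.1. *Take coordinates $(s,r)$ along $(\tau,\nu)$. Suppose that in the box $|s|,|r|\le Rh$ the curve $\Gamma$ is the graph of $g$, where $|g|\le C_0h^2$ and $\operatorname{Lip}(g)\le\delta\le h^{1/2}$. Consider points $x=(s_0,r_0)$ with $|s_0|\le h$ and $|r_0|\le Rh/2$ whose windows contain positive length. For small $h$ the following hold, with constants depending on $W$ and $C_0$.*

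(i) *The line $\Lambda(x)$ is unique, and in the box it is within $C(h^2+h\delta)$ of the $s$-axis.*

(ii) *If $x=(0,-hy)$, then in the box $\Lambda(x)$ is within $O(h^3)$ of the least squares line of $g$ on $h[c(y)-\ell(y),c(y)+\ell(y)]$. This is uniform for $y$ bounded away from the extreme heights of $W$.*

(iii) *There is a function $g_1$ on $[-h,h]$, with $|g_1|\le Ch^2$ and $\operatorname{Lip}(g_1)\le Ch$, such that $x$ is above, on or below $\Lambda(x)$ according as $r_0-g_1(s_0)$ is positive, zero or negative. Moreover,*

$$g_1(0)=\frac1{2h\rho}\int_{-h\rho}^{h\rho}g(s)\,ds+O(h^3).$$

PROOF. The angle $\psi$ of the PC line satisfies

$$\tan2\psi=\frac{2\operatorname{Cov}(s,r)}{\operatorname{Var}(s)-\operatorname{Var}(r)}. \tag{B.1}$$

Equivalently, $2\psi$ is the argument of $E(\zeta-\zeta')^2$, where $\zeta,\zeta'$ are independent points of the arc viewed as complex numbers. Every chord has slope at most $\delta$ in absolute value, so the same is true of the line. The centroid has height at most $C_0h^2$ in absolute value. This proves (i).

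The endpoints $c(y)\pm\ell(y)$ are Lipschitz away from the extreme heights. In (ii), the projection of the arc therefore differs from the stated interval by measure $O(h^2)$. Arc length has density $1+O(\delta^2)$. So the distribution of $s$ is within $O(h)$ of uniform in total variation. Since $s=O(h)$, $r=O(h^2)$ and $\operatorname{Var}(s)\asymp h^2$, assertion (ii) follows from (B.1).

For (iii), let $|r_0|\le c_0h$ with $c_0$ small. The arc then projects onto an interval of length comparable to $h$. Its endpoints are Lipschitz in $x$, because $\delta$ is small and $c\pm\ell$ are Lipschitz near zero.

Moving $x$ by $\varepsilon$ thus changes the distribution by $O(\varepsilon/h)$ in total variation. This changes $\psi=O(h)$ by $O(\varepsilon)$ and the centroid by $(O(\varepsilon),O(h\varepsilon))$. Hence the height $F(x)$ of $\Lambda(x)$ at $s_0$ satisfies $|F|\le Ch^2$ and $\operatorname{Lip}(F)\le Ch$.

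The equation $r_0=F(s_0,r_0)$ now has a unique solution $g_1(s_0)$, with the stated bounds. Points with $|r_0|>c_0h$ are covered by (i). Finally, $g_1(0)=F(0,0)+O(h^3)$, and (ii) applies with $y=0$. □

*Step 1: Parametrization.* Parametrize $\Gamma(t)$ as $Y(\sigma,t)$, $\sigma\in\mathbb R/\mathbb Z$, with $Y(0,t)=X(0,t)$ and

$$Y_\sigma=L(t)\rho(\tau)\tau,\qquad L(t)=\int_{\Gamma(t)}\frac{ds}{\rho(\tau)}.$$

Both $Y$ and $Y_\sigma$ are Lipschitz in $(\sigma,t)$. In this parameter every window has half-width $h/L(t)$ to leading order. Let $A_m$ be the moving average over $[\sigma-h/L(t_m),\sigma+h/L(t_m)]$.

We show by induction that $\Gamma_m$ is a normal graph $\{Y+e_m\nu\}$ over $\Gamma(t_m)$, starting from $e_0=0$. With the supremum norm, put

$$p_m=\|e_m\|+\operatorname{Lip}(e_m),\qquad \bar p_m=\|e_m\|+h^{-1}\sup_{|a|\le h}\|e_m(\cdot+a)-e_m\|.$$

Let $\omega_mh^2$ be the largest error of best uniform affine approximation to $e_m$ on intervals of length $R'h$, where $R'$ is a fixed large constant. The induction hypothesis is

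$$p_m\le h^{2/3},\qquad\omega_m\le1. \tag{B.2}$$

*Step 2: One pass.* Assume (B.2) and put $\delta=p_m+h$. Fix the point $P\in\Gamma_m$ with parameter $\sigma_0$. Take coordinates with origin $P$ and axes $\tau,\nu$ at $(\sigma_0,t_m)$, where also $\kappa,\rho,L$ and $V$ are evaluated.

For $\sigma-\sigma_0=O(h)$, the point with parameter $\sigma$ has abscissa $\lambda(\sigma-\sigma_0)+O(h^2)$, where $\lambda=L\rho\{1-\kappa e_m(\sigma_0)\}$. Since curvature is Lipschitz, $\Gamma_m$ is locally the graph of

$$g(s)=\tfrac12\kappa s^2+e_m(\sigma_0+s/\lambda)-e_m(\sigma_0)+O(h^2\delta), \tag{B.3}$$

and $\operatorname{Lip}(g)\le C\delta$. By $\omega_m\le1$, there is a slope $b$ such that $g(s)=bs+O(h^2)$ and $|b|\le C\min(\delta,\bar p_m+h)$.

Rotate the axes to the direction of slope $b$. Abscissas change by $O(h\delta^2)$, and $\delta^2\le h$. The graph function therefore becomes $g(s)-bs+O(h^2\delta)$, and Lemma B.1 applies at every $P$.

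By part (iii), $\Gamma_{m+1}$ meets each normal of $\Gamma(t_m)$ once, within $O(h^2)$ of $\Gamma_m$. Near $P$ its chords make angles $O(|b|+h)$ with $\tau$. It is thus a simple closed curve and a normal graph over $\Gamma(t_{m+1})$, and

$$p_{m+1}\le C(\bar p_m+h). \tag{B.4}$$

The rotation changes $\rho$ by $O(\delta)$. In the integral of part (iii), the integrand is $O(h^2)$. We may therefore replace the half-width by $h\lambda/L$ at a cost of $O(h^2\delta)$. The term $bs$ averages to zero, so (B.3) shows that $\Gamma_{m+1}$ contains a point

$$P'=P+\{h^2V+(A_me_m-e_m)(\sigma_0)\}\nu+O(h^2\delta). \tag{B.5}$$

The signed distance to $\Gamma(t)$, positive inside, has time derivative $-V$ evaluated at the nearest point. By regularity, the signed distance from $P'$ to $\Gamma(t_{m+1})$ is $A_me_m(\sigma_0)+O(h^2\delta)$. The parameter of $P'$ at that time is $\sigma_0+O(h^2)$, and $\operatorname{Lip}(e_{m+1})\le C\delta$. Hence

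$$e_{m+1}=A_me_m+f_m,\qquad\|f_m\|\le Ch^2(p_m+h). \tag{B.6}$$

*Step 3: Stability.* A product of $j\ge1$ of the operators $A_k$ is convolution with a symmetric log-concave density of variance comparable to $jh^2$. The maximum of this density is at most $C/(h\sqrt j)$, and its total variation is twice its maximum. Splitting the product into two halves bounds the mass of its second derivative by $C/(h^2j)$ for $j\ge2$.

Suppose (B.2) holds before step $m$. By (B.6), $e_m=\sum_{k<m}A_{m-1}\cdots A_{k+1}f_k$. Using the trivial bound for the last two terms and $h^2m\le T$, we obtain

$$\bar p_m\le C\sum_{k<m}\frac{h(p_k+h)}{\sqrt{m-k}},\qquad\omega_m\le C\sum_{k<m}\frac{p_k+h}{m-k}. \tag{B.7}$$

The same inequalities hold at earlier steps. Insert (B.4) into the first and multiply by $e^{-Nt_m}$. Since $\sum_{j\ge1}hj^{-1/2}e^{-Njh^2}\le CN^{-1/2}$, a large fixed $N$ gives $\max_{k\le m}\bar p_k\le Ch$. Then (B.4) and (B.7) yield

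$$p_m\le Ch,\qquad\omega_m\le Ch\log(1/h). \tag{B.8}$$

The constants do not depend on $m$, so (B.2) holds at step $m$ when $h$ is small. This completes the induction. The theorem follows from (B.8) and Proposition 3.1. □

We record a consequence of (B.3), (B.5) and (B.8). In the unrotated coordinates at any $P\in\Gamma_m$, for $s=O(h)$, the curves $\Gamma_m$ and $\Gamma_{m+1}$ are the graphs of

$$g(s)=bs+\tfrac12\kappa s^2+o(h^2)\qquad\text{and}\qquad g(s)+h^2V+o(h^2). \tag{B.9}$$

Here $b=O(h)$ and $\operatorname{Lip}(g)=O(h)$, and all bounds are uniform.

**C. Proofs of Theorems 4.1 and 5.1.** The energy argument follows the approach to nonlocal approximations in Bourgain, Brezis and Mironescu (2001). See Cortázar, Elgueta, Rossi and Wolanski (2008) for the case of a fixed impermeable boundary. Constants may now depend also on $K$ and $u_0$.

*Step 1: Geometry of the error.* Let $\Omega_m^\pm$ be the sides of $\Gamma_m$, and let $H_m(x)$ be the set used to compute $u_{m+1}(x)$. Lemma B.1 and (B.9) give the following three facts.

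(a) $\Gamma_m$ is a normal graph over $\Gamma(t_m)$ with height and slope $O(h)$. The next curve is displaced inward by $h^2V+o(h^2)$.

(b) For $x\in\Omega_{m+1}^\pm$, the sets $H_m(x)$ and $\Omega_m^\pm$ differ within the window by area $O(h^3)$. They agree there if $x$ is farther than $Ch$ from $\Gamma_m$.

(c) Let $x=P+hy\nu$, where $P\in\Gamma_m$ and $y\neq0$ is not an extreme height of $W$. The part of $H_m(x)$ on the other side of $\Gamma_m$ has $K_h(\cdot-x)$-mass

$$h\int K(s\tau-y\nu)\,[\kappa q_\nu(s\tau-y\nu)]_\pm\,ds+o(h),$$

where the sign is that of $y$.

For (c), part (ii) of the lemma shows that at abscissa $hs$ the height of the curve minus that of the line is $h^2\kappa q_\nu(s\tau-y\nu)+o(h^2)$. Points inside receive outside values where this difference is positive, and conversely.

For Theorem 5.1, set $\Gamma(t)=\Gamma_0$ and $V=0$. In place of every $\Gamma_m$ use $\Gamma_0'$, across which the fit switches sides. By Lemma B.1, this curve is displaced from $\Gamma_0$ by $h^2\kappa\rho^2/6+O(h^3)$. Thus (a)–(c) hold with $q_\nu$ replaced by $q_\nu+\rho^2/6$.

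The function $\ell$ is even and concave, so $\ell\le\rho$ and $q_\nu+\rho^2/6\ge0$. This turns (4.1) into (5.1). The remaining steps use only (a)–(c), and so prove both theorems.

*Step 2: Energy.* We treat the inside and write $\Omega_m=\Omega_m^+$. The outside is handled in the same way. Put

$$a_m=K_h*1_{\Omega_m},\qquad w_m=a_m1_{\Omega_m},\qquad v_m=\frac{K_h*(u_m1_{\Omega_m})}{a_m}.$$

On $\Omega_m\cup\Omega_{m+1}$ we have $a_m\ge1/3$. All iterates are bounded by $\|u_0\|_\infty$. By (a) and (b), $\|w_{m+1}-w_m\|_1=O(h^2)$ and

$$u_{m+1}=v_m+O(h)\quad\text{on }\Omega_{m+1}, \tag{C.1}$$

where the error vanishes outside a band of area $O(h)$. Therefore $\int w_{m+1}u_{m+1}^2=\int w_mv_m^2+O(h^2)$. Since $K$ is even,

$$\int w_m(u_m^2-v_m^2)=\iint_{\Omega_m\times\Omega_m}K_h(y-x)\{u_m(y)-v_m(x)\}^2\,dy\,dx=:\mathcal D_m .$$

Summing over the at most $T/h^2$ passes gives

$$\sup_m\int w_mu_m^2+\sum_m\mathcal D_m\le C. \tag{C.2}$$

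The kernel is bounded below on some disc of radius $r_0$ about the origin. At scale $h$, the domain $\Omega_m$ is the whole plane or one side of a nearly flat graph. Two of its points within distance $Rh$ can thus be joined by a bounded chain of sets $\Omega_m\cap B(x,r_0h)$, with successive overlaps of area comparable to $h^2$. The triangle inequality gives, for each fixed $R$,

$$h^{-2}\iint_{\substack{x,y\in\Omega_m\\|x-y|<Rh}}|u_m(x)-u_m(y)|^2\,dx\,dy\le C_R\mathcal D_m. \tag{C.3}$$

*Step 3: Compactness.* Away from the curves, $u_{m+1}=K_h*u_m$. Let $S_j$ be the random walk with step density $K_h$. Suppose that $x$ is at distance at least $\eta$ from $\Gamma(t_m)$ and $s=jh^2\le t_m$ is small. Kolmogorov's inequality gives

$$|u_m(x)-Eu_{m-j}(x+S_j)|\le Cs/\eta^2 .$$

For fixed $s>0$, the law of $S_j$ converges in total variation to a Gaussian law, by the local limit theorem. Tracing two nearby points back to a common time proves asymptotic equicontinuity. Hence every sequence $h\to0$ has a subsequence along which the iterates converge to some $u$, uniformly on the compact sets in the theorem.

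Mollify $u_m$ at scale $h$. By (C.3), at distance more than $Ch$ from the curve its gradient has squared $L^2$ norm at most $Ch^{-2}\mathcal D_m$. By (C.2) and lower semicontinuity, $u$ and $\nabla u$ are square integrable on each side. In particular the traces $u^\pm(\sigma,t)$ exist.

*Step 4: Values near the curve.* Fix $R_1$ large. For $r\ge R_1h$, let $\theta_m(\sigma,r)$ be the mean of $u_m$ on the disc of radius $h$ centered at $Y(\sigma,t_m)+r\nu$. For a fixed larger $R_2$, put

$$o_m(\sigma)^2=h^{-2}\int_{\Omega_m\cap B(Y(\sigma,t_m),R_2h)}|u_m-\theta_m(\sigma,R_1h)|^2 .$$

A given point lies in these discs for a set of $\sigma$ of measure $O(h)$. So (C.3) gives $\int o_m^2\,d\sigma\le C\mathcal D_m/h$. Moving from depth $R_1h$ to a small depth $r$ in at most $r/h$ steps, and using the Cauchy–Schwarz inequality, gives in the same way

$$\int|\theta_m(\sigma,r)-\theta_m(\sigma,R_1h)|^2\,d\sigma\le Cr\mathcal D_m/h^2 .$$

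After multiplication by $h^2$ and summation over $m$, these two bounds become $O(h)$ and $O(r)$. For fixed $r$, Step 3 gives $\theta_m(\sigma,r)\to u(Y+r\nu,t)$. Letting $r\to0$ shows that $\theta_m(\sigma,R_1h)$, as a step function of time, tends to $u^+$ in $L^2(d\sigma\,dt)$.

Near $Y(\sigma,t_m)$ we have $|v_m-\theta_m(\sigma,R_1h)|\le Co_m(\sigma)$. By (C.1), this also controls $u_{m+1}$ pointwise. Thus, for each fixed $R$ and $N_m=B(Y(\sigma,t_m),Rh)$,

$$\sup_{N_m\cap\Omega_m}|u_m-u^+(\sigma,t)|+\sup_{N_m\cap(\Omega_m\cup\Omega_{m+1})}|v_m-u^+(\sigma,t)|\longrightarrow0 \tag{C.4}$$

in $L^2(d\sigma\,dt)$, where $m=\lfloor t/h^2\rfloor$. The same holds outside, with $u^-$. Pointwise control is needed because the misclassified regions have thickness only $O(h^2)$.

*Step 5: The equation.* Put $\varphi_m=\varphi(\cdot,t_m)$. Let $\tilde u_m$ equal $u_{m+1}$ on $\Omega_{m+1}$ and $v_m$ on $\Omega_m\setminus\Omega_{m+1}$. The increment of $\int w_mu_m\varphi_m$ is the sum of

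$$\begin{aligned}
\mathrm I&=\int w_{m+1}u_{m+1}(\varphi_{m+1}-\varphi_m),&\qquad \mathrm{II}&=\int(w_{m+1}-w_m)\tilde u_m\varphi_m,\\
\mathrm{III}&=\int w_m(\tilde u_m-v_m)\varphi_m,&\mathrm{IV}&=\int w_m(v_m-u_m)\varphi_m.
\end{aligned}$$

The increments sum to $-\int_{\Omega^+(0)}u_0\varphi(\cdot,0)+o(1)$. The sum of I tends to $\iint_{\Omega^+}u\varphi_t$.

For the other terms, write points near the curve as $P+hy\nu$ with $P\in\Gamma_m$. The area element is $h\{1+O(h)\}\,ds\,dy$, where $ds$ is arc length on $\Gamma(t_m)$. We use (C.4) to replace values of the surface by traces.

For II, let $\chi=1_{\Omega_{m+1}}-1_{\Omega_m}$. Then $w_{m+1}-w_m=a_{m+1}\chi+1_{\Omega_m}(K_h*\chi)$. By (a), the layer $\chi$ has signed thickness $-h^2V+o(h^2)$. On it, $a_m$ and $a_{m+1}$ equal $1/2+O(h)$. After moving the convolution onto the other factor, each of the two terms contributes half of the limit

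$$\sum\mathrm{II}\to-\iint_\Gamma Vu^+\varphi .$$

For III, let $x\in\Omega_m\cap\Omega_{m+1}$. By (2.1) and (b),

$$\{a_m(x)+O(h)\}(u_{m+1}-v_m)(x)=\left(\int_{H_m(x)\setminus\Omega_m}-\int_{\Omega_m\setminus H_m(x)}\right)K_h(z-x)\{u_m(z)-v_m(x)\}\,dz .$$

Both regions have kernel mass $O(h)$. By (C.4), the difference in braces may be replaced by $u^--u^+$ on the first and by zero on the second. The mass of the first is given by (c). Integration over $y>0$ covers half of $W$, so dominated convergence and evenness give

$$\sum\mathrm{III}\to\iint_\Gamma B^+(u^--u^+)\varphi .$$

For IV, evenness of $K$ gives

$$\mathrm{IV}=\int_{\Omega_m}u_m(x)\int_{\Omega_m}K_h(z-x)\{\varphi_m(z)-\varphi_m(x)\}\,dz\,dx .$$

Away from the curve, the inner integral is $h^2\operatorname{div}(D\nabla\varphi_m)+O(h^3)$. At depth $hy$ it is $h\nabla\varphi_m\cdot\int_{z\cdot\nu>-y}zK(z)\,dz+O(h^2)$. Moreover,

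$$\int_0^\infty\!\!\int_{z\cdot\nu>-y}zK(z)\,dz\,dy=\int_{z\cdot\nu>0}z\,(z\cdot\nu)K(z)\,dz=D\nu .$$

Since $\nu$ points inward,

$$\sum\mathrm{IV}\to\iint_{\Omega^+}u\operatorname{div}(D\nabla\varphi)+\iint_\Gamma u^+\,\nu\cdot D\nabla\varphi=-\iint_{\Omega^+}\nabla u\cdot D\nabla\varphi .$$

Adding the four limits gives (4.3) with the plus sign. The outside gives the minus sign. Thus every subsequential limit is a weak solution.

*Step 6: Uniqueness.* On a short time interval, $\Gamma(t)$ is a normal graph $r=e(\xi,t)$ over a fixed smooth curve, with $e$ small and Lipschitz in both variables. Let $\chi_0$ be a smooth cutoff equal to one near zero. In normal coordinates, the map

$$(\xi,r)\mapsto(\xi,\,r+\chi_0(r)e(\xi,t))$$

sends the fixed curve to $\Gamma(t)$. It is bi-Lipschitz in space and Lipschitz in time. Its Jacobian $J$ is positive and Lipschitz, because it involves no derivative of $e$.

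Pull back the difference of two weak solutions and multiply it by $J$, obtaining $U$. On each fixed side, (4.3) gives $U\in L^2(H^1)$ and $U_t\in L^2((H^1)^*)$. We may therefore test with $U$ [Lions and Magenes (1972)]. The transformed coefficients are bounded and uniformly elliptic. Adding the two sides gives, for some $c_1>0$,

$$\frac{d}{dt}\|U\|_2^2+c_1\|\nabla U\|_2^2\le C\|U\|_2^2+C\int_\Gamma(|U^+|^2+|U^-|^2).$$

The trace inequality bounds the last term by $\frac{c_1}2\|\nabla U\|_2^2+C\|U\|_2^2$. Gronwall's inequality gives $U=0$, and finitely many such intervals cover $[0,T]$. All subsequential limits thus coincide, which proves both theorems. □
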